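\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\HN}{\mathcal{H}^0}
\newcommand{\e}{\mathrm{e}}
\newcommand{\FWER}{\mathrm{FWER}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exact online FWER control with consistent weights\\ for dependent test statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online procedures based on consistent weights are known to control the familywise error rate under arbitrary dependence, but only for a fixed number of hypotheses and as the sample size tends to infinity. We remove both restrictions for valid $p$-values and test levels that are non-increasing in the weights. An explicit correction of the levels, which vanishes asymptotically, gives exact control for infinitely many arbitrarily dependent hypotheses. The monotonicity cannot be omitted. For marginally normal statistics and a small enough bootstrap size, conservative null hypotheses can also be discarded. With bootstrap weights, and for procedures that exhaust their budget and satisfy a tail condition, we find the worst-case error inflation to first order and show that the correction removes exactly this amount. Finally, we prove a dichotomy for uncorrected continuous spending procedures with bootstrap weights. Depending on an integral of the spending function, they either have exact control for all large sample sizes, or worst-case error rate one for every sample size.
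\end{abstract}

\section{Introduction}

Many statistical investigations have no fixed end, and new hypotheses are added while earlier ones have already been decided. The online framework of \citet{foster} provides error control in this situation. For the familywise error rate (FWER), \citet{tian} obtained large gains in power by adapting to the number of true hypotheses and by discarding conservative $p$-values. Their approach was developed further by \citet{fischergraph,fischerexh}. These methods need independence or local dependence in the sense of \citet{zrnic}. This can be hard to justify when data are shared, as in platform trials \citep{robertson} or public databases.

Without assumptions on the dependence, one can use Bonferroni-type procedures and their closures \citep{tian,fischerclosure}. There is also a growing literature on online closed testing with e-values \citep{fischerramdas,deheide,xu}. \citet{jfb} took a different route. They charge each test against the error budget in proportion to a \emph{consistent weight}, obtained for example from an $m$ out of $n$ bootstrap. Their main theorem gives FWER control under arbitrary dependence for a fixed number $N$ of hypotheses as the sample size $n$ tends to infinity. It gives no bound for a given $n$, and their finite sample result needs independent normal statistics. They leave open whether control holds when $N$ tends to infinity first, and whether discarding can be incorporated. We are not aware of later work that settles these questions.

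In this paper we prove an exact version of their theorem. It applies when the test levels are non-increasing in the weights, as they are in all of their examples. We replace each level by a corrected level, which has to satisfy a condition on the $p$-value and the weight of one hypothesis at a time. The FWER of the whole infinite sequence of tests is then at most $\alpha$, under any dependence. For valid $p$-values and bootstrap weights the correction is explicit, is available at every sample size, and leaves the limiting levels unchanged. For marginally normal statistics and small enough $m/n$, the same theorem gives exact procedures with discarding. We also study the uncorrected procedures with bootstrap weights. In particular, we show that letting $N$ tend to infinity first is not legitimate in general, and we characterize the spending functions for which it is.

Section~\ref{sec_prelim} fixes the notation and recalls the procedures of \citet{jfb}. Section~\ref{sec_results} contains the main result (Theorem~\ref{thm_main}), bounds for the uncorrected procedures together with the sharpness of the correction (Theorems~\ref{thm_finite} and~\ref{thm_sharp}), and the dichotomy for spending procedures (Theorem~\ref{thm_spending}). Limitations are discussed in Section~\ref{sec_discussion}. The longer proofs are deferred to the Appendix.

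\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and model set-up}

Let $\alpha\in(0,1/2)$. The hypotheses $H_1,H_2,\ldots$ are tested in this order, and $\HN\subseteq\N$ is the possibly infinite index set of the true ones. From a sample of size $n_i$ we obtain a $p$-value $P_i$ and a weight $\xi_i\in[0,1]$ for $H_i$. These quantities depend on a sample size parameter $n$, which we suppress because most of our statements hold for fixed $n$. A $p$-value is \emph{valid} if $\PB(P_i\le p)\le p$ for all $p\in[0,1]$ whenever $H_i$ is true. Nothing is assumed about the $p$-values and weights of false hypotheses, or about the dependence between different tests.

We write $\FWER(N)$ for the probability of rejecting a true hypothesis among $H_1,\ldots,H_N$. Then
\[\FWER(\infty)=\lim_{N\to\infty}\FWER(N)\]
is the probability of ever rejecting a true hypothesis. By \emph{exact control} we mean $\FWER(\infty)\le\alpha$ at the given sample sizes.

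Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z(p)=\Phi^{-1}(1-p)$. A comparison of densities gives
\begin{equation}\label{eq_gauss}
\Phi(-y-t)\le \e^{-t^2/2}\,\Phi(-y)\qquad(y,t\ge0).
\end{equation}
In particular, $0\le z(p)\le\{2\log(1/p)\}^{1/2}$ for $0<p\le1/2$.

\subsection{Existing procedures based on consistent weights}\label{sec_existing}

Let $\lambda_i\in(0,1)$ and $\nu_i=1-\lambda_i$. \citet{jfb} call the weights \emph{consistent} if each $\xi_i$ converges in probability to a constant, which is at least $\nu_i$ for $i\in\HN$. They consider levels $\alpha_i=f_i(\xi_1,\ldots,\xi_{i-1})$ with continuous $f_i$ that obey the budget rule
\begin{equation}\label{eq_rule}
\sum_{i\in\N}\frac{\alpha_i\xi_i}{\nu_i}\le\alpha.
\end{equation}
Their Theorem~3.10 states that $\limsup_{n\to\infty}\FWER(N)\le\alpha$ for each fixed $N$, provided that the null $p$-values converge in distribution to valid ones.

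Their recommended weight is the probability that a bootstrap $p$-value, based on $m(n_i)$ resampled observations, exceeds $\lambda_i$. For the one-sided $z$-test and $\lambda_i=\lambda$ it equals
\begin{equation}\label{eq_boot}
\xi_i=w_{r_i}(P_i),\qquad w_r(p)=\Phi\{z(\lambda)-r\,z(p)\},\qquad r_i=\{m(n_i)/n_i\}^{1/2},
\end{equation}
where $r_i\to0$ as $n\to\infty$. The formula makes sense for any $p$-value, with $w_r(0)=0$ and $w_r(1)=1$. We call \eqref{eq_boot} the \emph{bootstrap weights}, whether or not the data are normal.

They give two procedures that satisfy \eqref{eq_rule}. The first, adapted from \citet{fisher}, spends a fraction $\Pi_i\in(0,1)$ of the remaining budget:
\begin{equation}\label{eq_geo}
\alpha_i=\alpha\nu_i\Pi_i\prod_{j<i}(1-\Pi_j\xi_j).
\end{equation}
The second is the \emph{continuous Adaptive-Graph}
\begin{equation}\label{eq_graph}
\alpha_i=\nu_i\Big\{\alpha\gamma_i+\sum_{j<i}g_{j,i}(1-\xi_j)\frac{\alpha_j}{\nu_j}\Big\},
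\end{equation}
where $(\gamma_i)_{i\in\N}$ and each $(g_{j,i})_{i>j}$ are non-negative with sum at most one.

\section{Multiple testing with corrected test levels}\label{sec_results}

\subsection{Valid corrections}

Rule \eqref{eq_rule} charges $a\xi_i/\nu_i$ for a test at level $a$. At a finite sample size a true hypothesis can cause harm in two ways. It can be rejected, or it can receive a small weight and thereby inflate later levels. We ask that a single charge pays for both. From now on the $\nu_i$ are arbitrary constants in $(0,1)$, and $\nu_i=1-\lambda_i$ whenever bootstrap weights are used.

\begin{definition}[Valid correction]\label{def_corr}
A non-decreasing function $T_i:[0,\alpha\nu_i]\to[0,1]$ is a \emph{valid correction} for $(P_i,\xi_i)$ if, whenever $H_i$ is true, for every $a\in[0,\alpha\nu_i]$ there is a constant $x\in[0,1]$ such that
\begin{equation}\label{eq_corr}
\PB\{P_i\le T_i(a)\ \text{ or }\ \xi_i<x\}\le\frac{ax}{\nu_i}.
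\end{equation}
\end{definition}

The constant $x$ is not needed to run the procedure and may depend on the unknown distribution. Before giving examples, we record a bound for bootstrap probabilities.

\begin{lemma}\label{lem_weights}
For $0<\lambda<\tau\le1$ and $r>0$ put
\[\nu=\tau-\lambda,\qquad \kappa=\frac{|\phi\{z(\lambda)\}-\phi\{z(\tau)\}|}{\nu},\qquad \rho=\kappa r+r^2,\]
and let $h(y)=\Phi\{z(\lambda)-y\}-\Phi\{z(\tau)-y\}$. Then, for all $y\in\R$,
\begin{equation}\label{eq_h}
h(ry)\ge\nu\exp(-\kappa r|y|-r^2y^2/2)\ge\nu\exp\{-\rho(1+y^2)/2\}.
\end{equation}
For $\tau=1$, $p\in(0,1]$ and $\ell=\log(1/p)$ we have
\begin{equation}\label{eq_w}
w_r(p)\ge\nu\exp\{-\kappa r(2\ell)^{1/2}-r^2\ell\}\ge\nu(p/\e)^{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
We have $h(y)=\e^{-y^2/2}\int_{z(\tau)}^{z(\lambda)}\e^{ty}\phi(t)\,dt$. The mean of the density $\phi/\nu$ on this interval has absolute value $\kappa$. Jensen's inequality and $|y|\le(1+y^2)/2$ give \eqref{eq_h}. If $\tau=1$, then $w_r(p)=h\{rz(p)\}$. The first inequality in \eqref{eq_w} follows from $z(p)\le(2\ell)^{1/2}$ if $p\le1/2$, and from $w_r(p)\ge\nu$ otherwise. The second follows from $(2\ell)^{1/2}\le1+\ell$.
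\end{proof}

Whenever bootstrap weights are used, $\nu$, $\kappa$ and $\rho$ refer to $\tau=1$.

\begin{example}[Consistent weights with a known rate]\label{ex_rate}
Let $P_i$ be valid, and suppose that $\PB\{\xi_i<\nu_i(1-\varepsilon)\}\le\varepsilon$ under $H_i$ for a known $\varepsilon\in(0,1)$. Then $T_i(a)=\max\{a(1-\varepsilon)-\varepsilon,0\}$ is a valid correction. Take $x=\nu_i(1-\varepsilon)$ if $T_i(a)>0$, and $x=0$ otherwise.
\end{example}

If the weight increases with the $p$-value, the two events in \eqref{eq_corr} can be nested, so that only one of them has to be paid for.

\begin{example}[Bootstrap weights]\label{ex_boot}
Let $P_i$ be valid and $\xi_i\ge w(P_i)$ for a non-decreasing function $w:[0,1]\to[0,1]$. Define
\begin{equation}\label{eq_T}
T_i(a)=\max\{p\in[0,1]:\ p\le a\,w(p)/\nu_i\}.
\end{equation}
The set contains $0$, and it contains its supremum because $w$ is non-decreasing. Let $x=w\{T_i(a)\}$. Since $P_i>T_i(a)$ implies $\xi_i\ge x$, the probability in \eqref{eq_corr} is at most $T_i(a)\le ax/\nu_i$. Hence $T_i$ is a valid correction.

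For $w=w_r$ we denote it by $T^{(r)}$. Since $T^{(r)}(a)\le a/\nu<1/2$ and $w_r$ is continuous, $p=T^{(r)}(a)$ solves $p=aw_r(p)/\nu$, and $p\le a$. If $\rho<1$, then $p_0=a(a/\e)^{\rho/(1-\rho)}$ satisfies $p_0=a(p_0/\e)^\rho$, so \eqref{eq_w} yields
\begin{equation}\label{eq_Tbounds}
a\,(a/\e)^{\rho/(1-\rho)}\le T^{(r)}(a)\le a.
\end{equation}
\end{example}

The next example uses a bootstrap analogue of the indicator of $\{\lambda<P_i\le\tau\}$, on which the discarding rule of \citet{tian} is based.

\begin{example}[Discarding]\label{ex_discard}
Let $P_i=\Phi(-Z_i)$, where $Z_i\sim\mathcal{N}(\mu,1)$ with an unknown $\mu\le0$ under $H_i$. In the notation of Lemma~\ref{lem_weights}, let $r=r_i$, $\nu_i=\nu$ and
\[\xi_i=h(r_iZ_i).\]
This is the probability that the bootstrap $p$-value falls in $(\lambda,\tau]$. If $\sigma=2\rho\le1/2$, then
\begin{equation}\label{eq_Tdiscard}
T_i(a)=(1-\sigma)\,a\,(\sigma a/\e)^{\sigma/(1-\sigma)}
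\end{equation}
is a valid correction.

To see this, put $c=\e^{-\mu^2/2}$ and $U=2\Phi(-|Z_i-\mu|)$, which is uniformly distributed. By \eqref{eq_gauss}, $\PB(P_i\le p)\le cp$ for $p\le1/2$, and $Z_i^2/2\le\mu^2+(Z_i-\mu)^2\le\mu^2+2\log(1/U)$. So \eqref{eq_h} gives $\xi_i\ge\nu(cU/\e)^\sigma$. Let $y=(\sigma a/\e)^{\sigma/(1-\sigma)}$, which satisfies $(\sigma ay/\e)^\sigma=y$, and take $x=\nu cy$. If $U\ge c\sigma ay$, then $\xi_i\ge\nu c^{2\sigma}y\ge x$. The probability in \eqref{eq_corr} is therefore at most
\[c(1-\sigma)ay+c\sigma ay=ax/\nu.\]
For $\lambda=1/4$ and $\tau=3/4$ we have $\kappa=0$, and the condition on $\sigma$ reads $m(n_i)\le n_i/4$.
\end{example}

\subsection{Main result}

We make one assumption on the online procedure.

\begin{assumption}\label{ass_mono}
The levels are $\alpha_i=f_i(\xi_1,\ldots,\xi_{i-1})$, where the measurable functions $f_i:[0,1]^{i-1}\to[0,1]$ are non-increasing in each argument and satisfy
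\begin{equation}\label{eq_budget}
\sum_{i\in\N}\frac{f_i(x_1,\ldots,x_{i-1})\,x_i}{\nu_i}\le\alpha\qquad\text{for all }x\in[0,1]^{\N}.
\end{equation}
\end{assumption}

Taking $x_i=1$ shows that $f_i\le\alpha\nu_i$, so that $T_i(\alpha_i)$ is well defined.

\begin{remark}\label{rem_walk}
Both procedures in Section~\ref{sec_existing} satisfy Assumption~\ref{ass_mono}. For \eqref{eq_geo}, monotonicity is clear and the sum in \eqref{eq_budget} telescopes. For \eqref{eq_graph}, consider a particle that starts at site $i$ with probability $\gamma_i$. At site $j$ it is stopped with probability $x_j$, and otherwise it moves to site $i$ with probability $g_{j,i}$. Then $f_i/(\alpha\nu_i)$ is the probability that it reaches $i$, which is non-increasing in $x$. The sum in \eqref{eq_budget} is $\alpha$ times the probability that it is stopped somewhere.
\end{remark}

The proof compares the random weights with a deterministic sequence. Reducing FWER control to one critical configuration by monotonicity is familiar from \citet{holm} and the sequential rejection principle of \citet{goeman}. Here the critical configuration is a sequence of weights, and the budget rule is applied to that sequence rather than to the observed weights.

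\begin{lemma}\label{lem_compare}
Let Assumption~\ref{ass_mono} hold, let the $T_i$ be non-decreasing, and reject $H_i$ if $P_i\le T_i(\alpha_i)$. Let $x\in[0,1]^\N$ with $x_i=0$ for $i\notin\HN$, and put $b_i=f_i(x_1,\ldots,x_{i-1})$. If a true hypothesis among $H_1,\ldots,H_N$ is rejected, then
\[E_i=\{P_i\le T_i(b_i)\ \text{ or }\ \xi_i<x_i\}\]
occurs for some $i\in\HN$ with $i\le N$.
\end{lemma}

\begin{proof}
Suppose that none of these events occurs. Then $\xi_j\ge x_j$ for all $j\le N$, trivially so if $j\notin\HN$. For $i\in\HN$ with $i\le N$ we obtain $\alpha_i\le b_i$, and thus $P_i>T_i(b_i)\ge T_i(\alpha_i)$.
\end{proof}

\begin{lemma}\label{lem_budget}
If the $T_i$ are valid corrections, the sequence $x$ in Lemma~\ref{lem_compare} can be chosen such that $\sum_{i\in\HN}\PB(E_i)\le\alpha$.
\end{lemma}

\begin{proof}
We proceed recursively. Once $x_1,\ldots,x_{i-1}$ are chosen, $b_i$ is a constant in $[0,\alpha\nu_i]$. For $i\notin\HN$ put $x_i=0$. For $i\in\HN$ let $x_i$ be a constant provided by Definition~\ref{def_corr} for $a=b_i$. By \eqref{eq_corr} and \eqref{eq_budget},
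\[\sum_{i\in\HN}\PB(E_i)\le\sum_{i\in\N}\frac{f_i(x_1,\ldots,x_{i-1})\,x_i}{\nu_i}\le\alpha.\qedhere\]
\end{proof}

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_mono} hold and let the $T_i$ be valid corrections. Under any dependence between the tests, the procedure that rejects $H_i$ if $P_i\le T_i(\alpha_i)$ satisfies
\[\FWER(\infty)\le\alpha.\]
In particular, this holds
\begin{itemize}
\item[(a)] for valid $p$-values, bootstrap weights and $T_i=T^{(r_i)}$, at all sample sizes;
\item[(b)] for the marginally normal statistics and discarding weights of Example~\ref{ex_discard} with the correction \eqref{eq_Tdiscard}, if $\kappa r_i+r_i^2\le1/4$ for all $i$.
\end{itemize}
In both cases, $\sup_a|T_i(a)-a|\to0$ as $r_i\to0$.
\end{theorem}

\begin{proof}
The bound follows from Lemmas~\ref{lem_compare} and~\ref{lem_budget}, and the two cases from Examples~\ref{ex_boot} and~\ref{ex_discard}. For the last statement, apply $1-t^s\le s\log(1/t)$ in \eqref{eq_Tbounds} and \eqref{eq_Tdiscard}, and use that $a\log(1/a)$ is bounded and $\sigma\log(1/\sigma)\to0$.
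\end{proof}

Thus, in case (a), the corrected levels have the same limits as those of \citet{jfb}. In case (b) the limits can be larger. Consider $z$-tests with fixed true means and $\nu=1/2$. The bootstrap weights tend to $0$, $1/2$ and $1$ for a positive, zero and negative mean, respectively. The discarding weights with $(\lambda,\tau)=(1/4,3/4)$ tend to $0$, $1/2$ and $0$. For the same continuous $f_i$, discarding therefore never lowers a limiting level. For \eqref{eq_geo} it raises every limiting level after the first negative mean.

\begin{remark}
Under Assumption~\ref{ass_mono}, the argument also contains the asymptotic theorem of \citet{jfb}, without continuity of the $f_i$. If \eqref{eq_corr} holds up to an additive error $\Delta_i$, the same proof gives $\FWER(N)\le\alpha+\sum_{i\in\HN,\,i\le N}\Delta_i$. Take $T_i(a)=a$ and $x=\nu_i(1-\varepsilon)$. Then we may choose
\[\Delta_i=\varepsilon+\PB\{\xi_i<\nu_i(1-\varepsilon)\}+\sup_{a\in[0,1]}\{\PB(P_i\le a)-a\}.\]
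For consistent weights and asymptotically valid $p$-values this tends to $\varepsilon$, by the Portmanteau theorem and the monotonicity of distribution functions. Since $\varepsilon>0$ is arbitrary, their conclusion follows.
\end{remark}

\begin{example}[Monotonicity cannot be omitted]
Use bootstrap weights with a fixed $r$, and let $T$ be any non-decreasing function with $T(\alpha\nu/2)>0$. Choose an integer $K\ge1/T(\alpha\nu/2)$ and define
\[f_{k+2}=\alpha\nu\max\{1-|Kw_r^{-1}(x_1)-k|,\,0\}\qquad(k=0,\ldots,K),\]
with $f_i=0$ for all other $i$. These functions are continuous and sum to $\alpha\nu$, so \eqref{eq_budget} holds. Let $P_1$ be uniform, and let $P_{k+2}$ be twice the distance from $P_1-k/K$ to the nearest integer. Each $P_{k+2}$ is uniform. There is always a $k$ with $|KP_1-k|\le1/2$, and then $P_{k+2}\le1/K\le T(\alpha_{k+2})$. If all hypotheses are true, $\FWER(K+2)=1$.
\end{example}

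\subsection{Test procedures without correction}

We now examine the original levels $\alpha_i$. In this subsection the null $p$-values are valid and the weights are the bootstrap weights with a common $\lambda$.

\begin{theorem}\label{thm_finite}
Let Assumption~\ref{ass_mono} hold, let $r_i\le r$ for $i\le N$, and put $L=\log(N/\alpha)$. Then the uncorrected procedure satisfies
\[\FWER(N)\le\alpha\exp\{\kappa r(2L)^{1/2}+r^2L\}.\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_compare} with $T_i(a)=a$ and, recursively, $x_i=w_{r_i}(b_i)$ for $i\in\HN$. Then $E_i=\{P_i\le b_i\}$. Hence $\FWER(N)\le B=\sum b_i$, where sums run over $i\in\HN$ with $i\le N$. Put $t=\kappa r(2L)^{-1/2}$ and $s=t+r^2$. Since $(2\ell)^{1/2}\le(L+\ell)(2L)^{-1/2}$, inequality \eqref{eq_w} gives $x_i\ge\nu\e^{-tL}b_i^s$. By convexity and \eqref{eq_budget},
\[B(B/N)^s\le\sum b_i^{1+s}\le\alpha\e^{tL}.\]
If $B\le\alpha$, there is nothing to prove. Otherwise $B/N>\e^{-L}$, so $B\le\alpha\e^{(t+s)L}$, which is the claim.
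\end{proof}

For equal sample sizes, asymptotic control therefore persists when $N$ grows with $\log N=o\{n/m(n)\}$. It is uniform over all procedures satisfying Assumption~\ref{ass_mono} and over all dependence structures.

For $N=\infty$ we can identify the worst case to first order. Fix an infinite set $\HN=\{i_1<i_2<\cdots\}$. Let $F_k(x_1,\ldots,x_{k-1})$ be the value of $f_{i_k}$ when $x_l$ is inserted at position $i_l$ and $0$ at all other positions, and put $a_k=F_k(\nu,\ldots,\nu)$. We use the tail condition
\begin{equation}\label{eq_tail}
\sum_{k\ge2}F_k(k^{-\delta},\ldots,k^{-\delta})\,(\log k)^{1/2}<\infty\qquad\text{for some }\delta>0.
\end{equation}
We call the procedure \emph{exhaustive} if $\sum_kF_k(x_1,\ldots,x_{k-1})x_k=\alpha\nu$ whenever $\inf_kx_k>0$.

Let $r_i=r$ for all $i$. Denote by $W(r)$ and $W^{\mathrm c}(r)$ the suprema of $\FWER(\infty)$ for the uncorrected and the corrected procedure. The suprema are taken over all joint distributions of the $p$-values under which $P_{i_1},P_{i_2},\ldots$ are valid.

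\begin{theorem}\label{thm_sharp}
Let Assumption~\ref{ass_mono} hold with continuous $f_i$ that do not depend on $r$, and assume \eqref{eq_tail}. Then $S=\sum_{k:\,a_k>0}a_kz(a_k)$ is finite, and $W(r)\le\alpha+\kappa Sr+o(r)$ as $r\to0$. If the procedure is also exhaustive, then
\[W(r)=\alpha+\kappa Sr+o(r),\qquad W^{\mathrm c}(r)=\alpha-o(r).\]
\end{theorem}

The proof is in the Appendix. In the exhaustive case $S>0$. The uncorrected procedure then exceeds $\alpha$ by a term of exact order $(m/n)^{1/2}$, and the correction removes this term and, to first order, nothing more.

\begin{example}[Continuous Adaptive-Graph]\label{ex_graph}
Consider \eqref{eq_graph} with $g_{j,i}=\gamma_{i-j}$, where $\gamma_1>0$, $\sum_j\gamma_j=1$ and $\sum_jj^p\gamma_j<\infty$ for some $p>1$. The choice $\gamma_j=\Pi(1-\Pi)^{j-1}$ gives \eqref{eq_geo} with constant $\Pi$. We show in the Appendix that these procedures are exhaustive and satisfy \eqref{eq_tail} for every infinite $\HN$.
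\end{example}

\subsection{Continuous spending procedures}

Let $f:[1,\infty)\to[0,\infty)$ be continuous, non-increasing and integrable, with $f(1)>0$. The continuous spending procedure of \citet{jfb} uses the levels
\begin{equation}\label{eq_spend}
\alpha_i=G\Big(\sum_{j<i}\xi_j\Big),\qquad G(x)=\frac{\alpha\nu f(1+x)}{\nu f(1)+\int_1^\infty f(y)\,dy}.
\end{equation}
It need not satisfy \eqref{eq_rule}, but their Theorem~3.15 gives asymptotic control for fixed $N$. Its behavior for $N=\infty$ is decided by the condition
\begin{equation}\label{eq_integral}
\int_1^\infty\{xf(x)\}^\theta\,\frac{dx}{x}<\infty\qquad\text{for some }\theta\in(0,1).
\end{equation}
For $\theta=1$ this would be the integrability of $f$. Condition \eqref{eq_integral} holds if $f(x)=O\{x^{-1}(\log x)^{-1-\varepsilon}\}$ for some $\varepsilon>0$. This covers the interpolation of $\gamma_j=6(\pi j)^{-2}$ used in their simulations. It fails if $f(x)$ is of order $\{x\log x\,(\log\log x)^2\}^{-1}$.

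The following bound applies the inequality of \citet{rueger} for the median of dependent $p$-values on dyadic blocks.

\begin{lemma}\label{lem_dyadic}
Let the null $p$-values be valid, and let $\xi_i\ge v(P_i)$ for $i\in\HN$ with a non-decreasing $v\ge0$. For all $J\in\N$ and $\varepsilon,q_J,q_{J+1},\ldots\in(0,1]$, procedure \eqref{eq_spend} satisfies
\[\FWER(\infty)\le2^J\varepsilon+\sum_{k=0}^{2^J-1}G\{kv(\varepsilon)\}+\sum_{j\ge J}\big[2q_j+2^jG\{2^{j-1}v(q_j)\}\big].\]
\end{lemma}

\begin{proof}
With probability at most $2^J\varepsilon$, one of the first $2^J$ null $p$-values is at most $\varepsilon$. For $j\ge J$ with $2^j\le|\HN|$, consider the event that more than half of the first $2^j$ null $p$-values are at most $q_j$. By Markov's inequality it has probability at most $2q_j$.

Outside all these events, take a true hypothesis with $k$ true predecessors. Its level is at most $G\{kv(\varepsilon)\}$ if $k<2^J$, and at most $G\{2^{j-1}v(q_j)\}$ if $2^j\le k<2^{j+1}$ with $j\ge J$. These bounds are constants, so the Bonferroni inequality completes the proof.
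\end{proof}

\begin{theorem}\label{thm_spending}
Consider the uncorrected procedure \eqref{eq_spend} with bootstrap weights.
\begin{itemize}
\item[(a)] If \eqref{eq_integral} holds, there is an $r_0>0$, depending only on $f$, $\lambda$ and $\alpha$, such that $\FWER(\infty)\le\alpha$ whenever the null $p$-values are valid and $\sup_ir_i\le r_0$.
\item[(b)] Suppose that \eqref{eq_integral} fails, and let $r_i=r$ for all $i$, with any $r>0$. Then there are an $N\in\N$ and a joint distribution of uniform null $p$-values such that $\FWER(N)=1$.
\end{itemize}
\end{theorem}

The proof is in the Appendix.

\begin{remark}
The proof of (b) is unaffected if $G$ is multiplied by a positive constant. Replace the denominator in \eqref{eq_spend} by $f(1)+\int_1^\infty f$. With $s_i=x_1+\cdots+x_i$ we have $x_if(1+s_{i-1})\le\int_{s_{i-1}}^{s_i}f(\max\{1,y\})\,dy$, so Assumption~\ref{ass_mono} now holds. Thus a procedure covered by Theorem~3.10 of \citet{jfb} can have $\FWER(\infty)=1$ for every $n$, although its corrected version has exact control.

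This can even happen under a single distribution of the data. The proof of (b) prescribes only finitely many $p$-values, and these can be placed arbitrarily late. Use disjoint sets of hypotheses for different $n$. For each hypothesis in the $n$-th set, draw its observations from the law of an i.i.d.\ standard normal sequence, conditioned on the prescribed $z$-score at sample size $n$.
\end{remark}

\subsection{Closed testing procedures}

Using the online closure principle \citep{fischerclosure}, \citet{jfb} improve \eqref{eq_graph} and \eqref{eq_spend} by replacing $\xi_j$ with $(1-R_j)\xi_j$, where $R_j$ indicates the rejection of $H_j$. All four theorems above remain true after this replacement.

For the upper bounds, note that the weights of true hypotheses are unchanged up to the first false rejection. The proofs of Lemmas~\ref{lem_compare} and~\ref{lem_dyadic} use nothing about the other weights except that they are non-negative. Applied to the first false rejection, they therefore give the same conclusions. The lower bounds persist because the replacement can only raise the levels.

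\section{Discussion}\label{sec_discussion}

For monotone procedures and valid $p$-values, the budget rule for consistent weights yields exact FWER control for infinitely many dependent hypotheses once the levels are corrected. Validity of a correction is checked for each hypothesis separately. No convergence that is uniform over the hypotheses is needed, and the sample sizes may differ arbitrarily.

The correction is not negligible at moderate sample sizes. For $\lambda=1/2$ and $m(n)=n^{1/2}$, the level $0.015$ becomes about $0.0065$ at $n=100$ and about $0.012$ at $n=10^4$. Theorem~\ref{thm_sharp} shows that a loss of this order is needed under its conditions. However, our lower bounds use dependence structures that are not jointly normal, and smaller corrections may suffice in jointly normal models.

Our results concern error control, and we have not compared finite sample power by simulation. In case (a) of Theorem~\ref{thm_main}, the two lemmas can be applied to any index set in place of $\HN$. This shows that every rejection is also made by a suitable closed weighted Bonferroni test, so we claim no gain in power over that whole class. Unlike the asymptotic argument of \citet{jfb}, our argument does not bound the expected number of false rejections. It also remains open to find a necessary and sufficient condition, analogous to \eqref{eq_integral}, for the uncorrected continuous Adaptive-Graph.

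\section*{Appendix}
\subsection*{Deferred proofs and derivations}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
We begin with two estimates. Let $D_r(p)=\{1-w_r(p)/\nu\}/r$. By the mean value theorem,
\begin{equation}\label{eq_D}
0\le D_r(p)\le z(p)/\nu\quad(0<p\le1/2),\qquad D_r(p)\to\kappa z(p_0)\quad\{r\to0,\ p\to p_0\in(0,1)\}.
\end{equation}
Next, put $u_k=F_k(k^{-\delta},\ldots,k^{-\delta})$ and $\psi(y)=y\{2\log(1/y)\}^{1/2}$, with $\psi(0)=0$. The function $\psi$ increases on $[0,1/2]$. Treating $y\ge k^{-2}$ and $y<k^{-2}$ separately, we find for $k\ge2$ that
\begin{equation}\label{eq_dom}
\psi(y)\le M_k=2\max(u_k,k^{-2})(\log k)^{1/2}\qquad(0\le y\le u_k).
\end{equation}
By \eqref{eq_tail}, $\sum_kM_k<\infty$ and $\sum_ku_k<\infty$. Choose $k_0\ge2$ such that $(\nu/2)k^{-\delta/2}\ge k^{-\delta}$ for $k\ge k_0$. Then $a_k\le u_k$ for $k\ge k_0$, so $S<\infty$. Below we read $a_kz(a_k)$ as $0$ if $a_k=0$.

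\emph{Upper bound.} For $r\le1/2$ define recursively
\[b_k=F_k(x_1,\ldots,x_{k-1}),\qquad p_k=\max(b_k,r^2k^{-2}),\qquad x_k=w_r(p_k).\]
The event belonging to $H_{i_k}$ in Lemma~\ref{lem_compare} is contained in $\{P_{i_k}\le p_k\}$. Hence $W(r)\le\sum_kb_k+2r^2$. Since $\sum_kb_kx_k/\nu\le\alpha$, we obtain
\begin{equation}\label{eq_upper}
\frac{W(r)-\alpha}{r}\le2r+\sum_kb_kD_r(p_k).
\end{equation}
By \eqref{eq_w}, $\nu(r^2/\e)^\rho k^{-2\rho}\le x_k\le\nu$. As $r\to0$, it follows that $x_k\to\nu$ and $b_k\to a_k$ for each $k$. Moreover, for all small $r$ we have $x_l\ge(\nu/2)k^{-\delta/2}$ whenever $l<k$, and so $b_k\le u_k$ for $k\ge k_0$.

By \eqref{eq_D}, the $k$-th summand in \eqref{eq_upper} lies between $0$ and $\psi(b_k)/\nu$. It tends to $\kappa a_kz(a_k)$, by \eqref{eq_D} if $a_k>0$ and by this bound if $a_k=0$. By \eqref{eq_dom} and dominated convergence, the right-hand side of \eqref{eq_upper} tends to $\kappa S$.

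\emph{A least favorable distribution.} Let $T$ be either the identity or $T^{(r)}$. Fix $\varepsilon\in(0,1/2-\alpha)$, and now put
\[x_k=w_r(a_k+\varepsilon),\qquad b_k=F_k(x_1,\ldots,x_{k-1}),\qquad c_k=T(a_k),\qquad d_k=T(b_k).\]
We have $w_r(\varepsilon)\le x_k\le\nu$ and $w_r(\varepsilon)\to\nu$. Thus $c_k\le d_k\le b_k$, all three tend to $a_k$, and $b_k\le u_k$ for $k\ge k_0$ and small $r$. By dominated convergence, $\sum_k|c_k-a_k|$ and $\sum_k|d_k-a_k|$ tend to zero. Also $\sum_ka_k\le\alpha$ by \eqref{eq_budget}. For small $r$, therefore,
\begin{equation}\label{eq_room}
\sum_kd_k\le1/2,\qquad d_l+\sum_k(d_k-c_k)\le a_l+\varepsilon\quad\text{for all }l.
\end{equation}

On $[0,1]$ with Lebesgue measure, choose pairwise disjoint intervals $A_k$ and $B_k$, $k\in\N$, of lengths $c_k$ and $d_k-c_k$. For each $l$, partition $[0,1]$ into the five sets
\[A_l,\qquad B_l,\qquad\bigcup_{k\ne l}B_k,\qquad\bigcup_{k\ne l}A_k,\qquad\text{the remainder}.\]
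Let $P_{i_l}$ map these sets, in this order and preserving measure, to consecutive subintervals of $[0,1]$. Then $P_{i_l}$ is uniform. Let the $p$-values of the false hypotheses be $0$, so that their weights vanish.

On $A_k$ we have $P_{i_k}\le c_k$, and \eqref{eq_room} gives $P_{i_l}\le1/2$ for $l<k$. Hence $\alpha_{i_k}\ge a_k$ and $H_{i_k}$ is rejected. On $B_k$ we have $P_{i_k}\le d_k$, and \eqref{eq_room} gives $P_{i_l}\le a_l+\varepsilon$ for $l<k$. Hence $\alpha_{i_k}\ge b_k$ and $H_{i_k}$ is again rejected. Consequently $\FWER(\infty)\ge\sum_kT(b_k)$.

\emph{Lower bounds.} If the procedure is exhaustive, then $\alpha=\sum_kb_kx_k/\nu$. By \eqref{eq_D} and dominated convergence,
\[\frac1r\Big(\sum_kb_k-\alpha\Big)=\sum_kb_kD_r(a_k+\varepsilon)\to\kappa S_\varepsilon,\qquad S_\varepsilon=\sum_ka_kz(a_k+\varepsilon).\]
Since $S_\varepsilon\uparrow S$ as $\varepsilon\downarrow0$, the claim for $W(r)$ follows.

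If $\rho\le1/2$, then \eqref{eq_Tbounds} gives $T^{(r)}(b)\ge b^2/\e\ge b^4$ for $0<b\le\alpha\nu$. The fixed point equation for $T^{(r)}$ and \eqref{eq_D} then yield
\[0\le\frac{b-T^{(r)}(b)}{r}=bD_r\{T^{(r)}(b)\}\le\frac{2\psi(b)}{\nu}.\]
As in the upper bound, dominated convergence gives $r^{-1}\sum_k\{b_k-T^{(r)}(b_k)\}\to\kappa S$. Therefore
\[\liminf_{r\to0}\frac{W^{\mathrm c}(r)-\alpha}{r}\ge\kappa(S_\varepsilon-S).\]
Letting $\varepsilon\downarrow0$ and using $W^{\mathrm c}(r)\le\alpha$ from Theorem~\ref{thm_main} completes the proof.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex_graph}]
Until it is stopped, the particle of Remark~\ref{rem_walk} follows a random walk $0=Y_0<Y_1<\cdots$ with step distribution $(\gamma_j)$. The unstopped walk visits each $y\in\N$ with positive probability, since $\gamma_1>0$. By the renewal theorem \citep{efp}, this probability tends to $1/\sum_jj\gamma_j>0$ as $y\to\infty$. It is therefore bounded below by some $c>0$.

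Let the stopping probability be $t\in(0,1]$ on $\HN$ and $0$ elsewhere. Let $Q(K,t)$ be the probability that the particle is not stopped at any of $i_1,\ldots,i_{K-1}$. Take positive integers $L,D$ with $LD\le K-1$, and put $y_0=0$ and $y_l=i_{lD}$ for $1\le l\le L$.

For $0\le l<L$, consider the first position of the walk that is at least $y_l$. The probability that this position is at least $y_{l+1}$ is at most
\[\sum_{0\le y<y_l}\PB(Y_1\ge y_{l+1}-y)\le\sum_{d>D}\PB(Y_1\ge d)\le CD^{1-p}\]
for a constant $C$. If the position is smaller than $y_{l+1}$, then, given the past, the walk visits $y_{l+1}$ and receives a stopping signal there with probability at least $ct$. Hence
\[Q(K,t)\le(1-ct)^L+CLD^{1-p}.\]
For fixed $t$, letting first $D$ and then $L$ tend to infinity shows that $Q(K,t)\to0$ as $K\to\infty$. So the particle is stopped almost surely whenever all stopping probabilities on $\HN$ are at least $t$. This is exhaustiveness.

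Now let $0<\delta<(p-1)/(2p+1)$, and take $t=(2K)^{-\delta}$, $L=\lceil K^{2\delta}\rceil$ and $D=\lfloor(K-1)/L\rfloor$. The particle is stopped at $i_k$ with probability $tF_k(t,\ldots,t)/(\alpha\nu)$. By monotonicity,
\[\sum_{K\le k<2K}F_k(k^{-\delta},\ldots,k^{-\delta})\le\frac{\alpha\nu\,Q(K,t)}{t}=O\big(K^{1-p+\delta(2p+1)}\big).\]
The exponent is negative, so summing over $K=2^j$ gives \eqref{eq_tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_spending}]
For $\theta\in(0,1)$, the integral in \eqref{eq_integral} is finite if and only if $I_\theta=\int_0^\infty\{yG(y)\}^\theta\,dy/y$ is finite.

(a) The function $G$ is continuous, non-increasing and not constant. Hence we have the strict inequality
\[A=\sum_{k\ge0}G(k\nu)<G(0)+\frac1\nu\int_0^\infty G(y)\,dy=\alpha.\]
Put $\eta=(\alpha-A)/3$. Take $\theta\in(0,1)$ with $I_\theta<\infty$, and define
\[q_j=2^{-j}\int_0^{2^j}\{yG(y)\}^\theta\,dy>0.\]
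Since $\sum_{j:\,2^j\ge y}2^{-j}\le2/y$, we have $\sum_jq_j\le2I_\theta$. For $s\in(0,1]$, restricting the integral to $[0,s2^j]$ gives $q_j\ge s^{1+\theta}\{2^jG(s2^j)\}^\theta/2$. Equivalently,
\begin{equation}\label{eq_block}
2^jG(s2^j)\le(2q_j)^{1/\theta}s^{-(1+\theta)/\theta}.
\end{equation}
Let $\rho_0=(1-\theta)/(1+\theta)$, and let $v(p)=\nu(p/\e)^\rho$ with $0<\rho\le\rho_0$. If $q_j\le1$, then \eqref{eq_block} with $s=(\nu/2)(q_j/\e)^{\rho_0}$ yields
\[2^jG\{2^{j-1}v(q_j)\}\le Cq_j^{\{1-\rho_0(1+\theta)\}/\theta}=Cq_j,\]
where $C$ depends only on $\nu$ and $\theta$.

Choose $J$ with $(2+C)\sum_{j\ge J}q_j\le\eta$, which also ensures $q_j\le1$ for $j\ge J$. Put $\varepsilon=2^{-J}\eta$. Since $v(\varepsilon)\to\nu$ as $\rho\to0$, we can fix $\rho\in(0,\rho_0]$ such that $\sum_{k<2^J}G\{kv(\varepsilon)\}\le A+\eta$. Let $r_0>0$ solve $\kappa r_0+r_0^2=\rho$. If all $r_i\le r_0$, then $\xi_i\ge v(P_i)$ by \eqref{eq_w}. Lemma~\ref{lem_dyadic} gives $\FWER(\infty)\le A+3\eta=\alpha$.

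(b) Fix an integer $B\ge2/r^2$. Since $\log w_r(p)/\log p\to r^2$ as $p\to0$, we have $w_r(2^{-Bd})\le2^{-d}$ for all large $d\in\N$. Put $m_j=2^jG(2^j)$, which tends to zero, and consider the finite sets
\[\mathcal J_d=\{j\in\N:\ m_j\ge4\cdot2^{-(B+1)d}\}.\]
Suppose that $|\mathcal J_d|<d2^{Bd}$ for all large $d$. Group the indices with $m_j>0$ by the first set $\mathcal J_d$ that contains them. The $d$-th group contributes $O(d2^{Bd-\theta(B+1)d})$ to $\sum_jm_j^\theta$, so this sum is finite for $B/(B+1)<\theta<1$. The interval $[2^j,2^{j+1}]$ contributes at most $(2m_j)^\theta$ to $I_\theta$. Hence $I_\theta<\infty$, contrary to the assumption.

We can therefore fix a large $d$ such that, with $K=2^{Bd}$ and $q=1/K$, both $w_r(q)\le2^{-d}$ and $|\mathcal J_d|\ge dK$ hold. The same argument works if finitely many $j$ are excluded from the start. Choose $j_1<\cdots<j_K$ in $\mathcal J_d$ with gaps of at least $d$. The windows
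\[\mathcal W_k=\{i\in\N:\ 2^{j_k-1}<i\le2^{j_k+d-1}\}\qquad(k=1,\ldots,K)\]
are disjoint, and their sizes $L_k$ lie between $2^{j_k+d-2}$ and $2^{j_k+d-1}$.

Let all hypotheses be true. Let $M$ be uniform on $\{1,\ldots,K\}$, and let $U$ be uniform on $[0,1)$ and independent of $M$. If $i$ is the $l$-th element of $\mathcal W_k$, put
\[P_i=\begin{cases}q\,\{(U+l/L_k)\bmod1\}&\text{if }M=k,\\ q+(1-q)U&\text{if }M\ne k.\end{cases}\]
Each of these $p$-values is uniform. The $p$-values outside the windows may be any uniform variables.

On $\{M=k\}$, all weights in $\mathcal W_k$ are at most $2^{-d}$. For every $i\in\mathcal W_k$ it follows that
\[\sum_{l<i}\xi_l\le2^{j_k-1}+L_k2^{-d}\le2^{j_k},\]
and so $\alpha_i\ge G(2^{j_k})$. On the same event, the smallest $p$-value in $\mathcal W_k$ is at most
\[q/L_k\le2^{-j_k}\cdot4\cdot2^{-(B+1)d}\le2^{-j_k}m_{j_k}=G(2^{j_k}).\]
Whatever the value of $M$, a true hypothesis is rejected. Thus $\FWER(N)=1$ for $N=2^{j_K+d-1}$.
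\end{proof}

\end{document}
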